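\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,vmargin={2.5cm,2.5cm},hmargin={2cm,2cm}]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf The expected spectral measure of Wigner matrices\\ at stretched-exponentially small scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
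\maketitle

\begin{abstract}
For real symmetric Wigner matrices of size $n$ with subgaussian entries, we prove that the semi-circle law and its explicit $1/n$ correction give the expected spectral mass of every interval $I$ in the bulk, with an error $O(n^{-3/2+\eps}|I|+e^{-n^c})$. No regularity of the entries is assumed. The result thus covers matrices of random signs, whose expected spectral measure is purely atomic. The main step shows that the characteristic function of a bulk eigenvalue is at most $e^{-n^c}$ at all frequencies between $n^{1+\delta}$ and $e^{n^c}$. As a consequence, the least singular value of a symmetric sign matrix is at most $u/\sqrt n$ with probability $(2/\pi+o(1))u$ when $e^{-n^c}\le u\le n^{-\delta}$.
\end{abstract}

\noindent{\bf MSC 2020 Classification:} 60B20.\\
\noindent{\bf Keywords:} Random matrices; density of states; local limit theorem; least singular value.

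\section{Introduction and main results}

Consider a real symmetric $n\times n$ matrix $W$ whose entries $(W_{ij})_{i\le j}$ are independent. The off-diagonal entries have one common law and the diagonal entries have another. Both laws are subgaussian, do not depend on $n$, and satisfy
\[
\E W_{12}=\E W_{11}=0,\qquad \E W_{12}^2=1,\qquad \E W_{11}^2=s^2\ge0,\qquad \E W_{12}^4=\alpha .
\]
They may be discrete. The example to keep in mind is the \emph{sign matrix}, all of whose entries are uniform on $\{-1,1\}$.

Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $X=W/\sqrt n$, and $\mu_n=\frac1n\sum_j\delta_{\lambda_j}$ for its spectral measure. Enriquez and M\'enard \cite{EM} showed that the moments of $\E\mu_n$ agree up to $o(1/n)$ with those of the semi-circle law plus $1/n$ times a signed measure. On $(-2,2)$, these two measures have the densities
\[
\rho_{\rm sc}(x)=\frac{\sqrt{4-x^2}}{2\pi},\qquad
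\nu(x)=\frac{-1+(s^2-2)(x^2-2)+(\alpha-3)(x^4-4x^2+2)}{2\pi\sqrt{4-x^2}} .
\]
We show that this expansion remains accurate on intervals far shorter than any power of $1/n$.

\begin{theorem}\label{thm:main}
For every $\kappa,\eps>0$ there is $c>0$ such that, uniformly over all intervals $I\subset[-2+\kappa,2-\kappa]$,
\begin{equation}\label{eq:main}
\E\mu_n(I)=\int_I\Big(\rho_{\rm sc}(x)+\frac{\nu(x)}{n}\Big)dx+O\big(n^{-3/2+\eps}|I|+e^{-n^c}\big).
\end{equation}
If $\E W_{12}^3=\E W_{11}^3=0$, then $n^{-3/2+\eps}$ can be replaced by $n^{-2+\eps}$.
\end{theorem}

\begin{remark}
An additive error cannot be avoided. Two given rows of the sign matrix coincide with probability $2^{-n}$, so that $\E\mu_n(\{0\})\ge2^{-n}/n$. Our exponent $c$ is small, and we do not reach this exponential scale. The restriction to real matrices is also needed for the statement as it stands: the density of the GUE has an oscillating term of order $1/n$, which moments do not detect \cite{KB}.
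\end{remark}

In the central limit theorem, the passage from moments to short intervals requires a non-lattice assumption such as Cram\'er's condition. Theorem \ref{thm:main} needs none, because bulk eigenvalues satisfy a condition of this type whatever the entries.

\begin{theorem}\label{thm:fourier}
For every $\beta,\delta>0$ there is $c>0$ such that, for $n$ large and $\beta n\le j\le(1-\beta)n$,
\[
\big|\E e^{it\lambda_j}\big|\le e^{-n^c}\qquad\text{whenever}\quad n^{1+\delta}\le|t|\le e^{n^c}.
\]
\end{theorem}

The lower threshold is optimal up to $\delta$, by rigidity of the eigenvalues. The proof also shows that a very short interval rarely contains two eigenvalues, which gives the following.

\begin{corollary}
For every $\kappa,\eps>0$ there is $c>0$ such that, uniformly in $|x|\le2-\kappa$ and $0<u\le1$,
\[
\PP\Big(\min_j|\lambda_j-x|\le\frac un\Big)=2u\Big(\rho_{\rm sc}(x)+\frac{\nu(x)}n\Big)+O\big(n^{-3/2+\eps}u+n^\eps u^2+e^{-n^c}\big).
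\]
\end{corollary}

For the sign matrix $\nu(0)=-3/(4\pi)$. Its least singular value is therefore at most $u/\sqrt n$ with probability $\frac{2u}{\pi}(1-\frac3{4n})$, up to the error above.

\bigskip

We now compare these results with earlier work. The $1/n$ correction was found by Khorunzhy, Khoruzhenko and Pastur \cite{KKP} for the Stieltjes transform away from the real axis. G\"otze and Tikhomirov \cite{GT} bounded the Kolmogorov distance from $\E\mu_n$ to the semi-circle law by $O(1/n)$, and Landon and Sosoe \cite{LS} computed the mean of a bulk eigenvalue up to $o(1/n)$. Universality at fixed energy \cite{LSY} gives the leading term of \eqref{eq:main} when $|I|$ is of order $1/n$.

Arbitrarily short intervals have been treated for entries with a smooth density. For complex Hermitian matrices of this kind, Erd\H os, Schlein and Yau \cite{ESY} proved an upper bound of the right order, and Maltsev and Schlein \cite{MS} obtained the leading term.

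For discrete entries, the results that we know at such scales are upper bounds. After work of Vershynin \cite{V}, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} bounded the probability in the corollary at $x=0$ by $Cu+e^{-cn}$. Their additive error is smaller than ours, but the constant $C$ is not identified. The sharp constant was obtained by Sah, Sahasrabudhe and Sawhney \cite{SSS} for non-symmetric matrices with independent entries.

\bigskip

The proof occupies the next section. Its central observation is that one row of $W$, seen through the Schur complement, acts like a diagonal entry with a very smooth law. This uses decoupling \cite{CTV} and a variant of the net arguments of \cite{RV,V}. As in Wegner's estimate \cite{We}, a shift of the energy is then written as $n$ shifts of diagonal entries. We iterate this decomposition to a high order and obtain Theorem \ref{thm:fourier}.

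It remains to work at the scale $n^{-1-\delta}$. There we extrapolate from matrices with a Gaussian component, in the spirit of the reverse heat flow of \cite{EPRSY}. For these matrices we use an exact integral formula of supersymmetric type, as was done in \cite{KB} for the GOE.

\section{Proof of the theorems}

Throughout, $n$ is large. The positive constants $c,C$ may depend on the two laws and on the fixed parameters, and may change from line to line. Put
\[
G(z)=(z-X)^{-1},\qquad \langle G\rangle=\tfrac1n\tr G,\qquad \HH(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).
\]
We write $Y\prec Y'$ if $\PP(|Y|>n^\delta Y')\le n^{-K}$ for all $\delta,K>0$ and $n$ large. Two known results will be used repeatedly.

\medskip\noindent{\bf Rigidity} \cite[Theorem 2.2]{EYY}. Let $\gamma_j$ be the $j/n$-quantile of the semi-circle law. For every $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-n^c}$,
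\begin{equation}\label{eq:rigidity}
|\lambda_j-\gamma_j|\le n^{\delta-2/3}\min(j,n+1-j)^{-1/3}\quad\text{for all }j .
\end{equation}
(Take $L=\delta\log n/\log\log n$ in that theorem, with $\delta$ small. Its normalization differs from ours by a factor $1+O(1/n)$.)

\medskip\noindent{\bf Local law} \cite[Theorem 2.6]{BK}. For $z=x+i\eta$ with $|x|\le2$ and $n^{-1+\delta}\le\eta\le1$,
\begin{equation}\label{eq:local}
G_{ab}-\HH\delta_{ab}\prec(n\eta)^{-1/2},\qquad \langle G\rangle-\HH\prec(n\eta)^{-1}.
\end{equation}
This holds uniformly for independent centered entries $W_{ij}$ with given bounds on all moments and with variance one off the diagonal.

\medskip

Finally, we use the extrapolation operator $\Ex^J_h$, which satisfies
\begin{equation}\label{eq:extra}
\Ex^J_hf=\sum_{l=1}^J(-1)^{l+1}\binom Jl f(lh),\qquad |f(0)-\Ex^J_hf|\le h^J\sup_{[0,Jh]}|f^{(J)}| .
\end{equation}

\subsection{Solutions of a random linear system avoid the lattice}

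For $v\in\R^N$ and $\Lambda\subset\{1,\dots,N\}$, let $d_\Lambda(v)$ be the Euclidean distance from $(v_j)_{j\in\Lambda}$ to $\Z^\Lambda$. Let $\varphi$ be the characteristic function of $W_{12}$. We have $1-|\varphi(t)|^2=\E[1-\cos t(W_{12}-W_{13})]$, and $|W_{12}-W_{13}|/2\pi$ lies with positive probability in some interval $[\zeta_0,\zeta_1]\subset(0,\infty)$. Hence
\begin{equation}\label{eq:char}
\prod_{j\in\Lambda}|\varphi(v_j)|\le\exp\Big(-c\inf_{\zeta_0\le\zeta\le\zeta_1}d_\Lambda(\zeta v)^2\Big).
\end{equation}

\begin{lemma}\label{lem:lattice}
There is $\beta_0>0$ with the following property. Let $A$ be a symmetric $N\times N$ matrix, with $N$ large, whose entries above the diagonal are independent copies of $W_{12}$. Assume that its diagonal is deterministic, with at most $\sqrt N$ entries of modulus larger than $5\sqrt N$. Fix $y\in\R^N$ and a set $U$ of at most $\beta_0N$ indices. Then, with probability at least $1-e^{-cN}$, every $v$ such that $Av\in\R y$ and $|v|\le\exp(N^{1/20})$ satisfies
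\[
d_{U^c}(v)\ge c\min\big(|v|,N^{1/10}\big).
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection that deletes the rows with a large diagonal entry. We work on the event $\|PA\|\le C\sqrt N$, which has probability at least $1-e^{-N}$. Write $d=d_{U^c}$, and let $\mathcal V$ be the linear space $\{v:PAv\in\R Py\}$.

\emph{Short vectors.} Fix a unit vector $v$ and a vector $y'$. Choose a set $\Lambda$ of $\lceil N/2\rceil$ indices that carries half of $|v|^2$, and condition on all entries except the $A_{kj}$ with $k\notin\Lambda$, $j\in\Lambda$. The variables $(Av)_k$, $k\notin\Lambda$, are then independent. By the Paley--Zygmund inequality, each is at distance at least $c$ from $y'_k$ with probability at least $c$. Therefore
\[
\PP\big(|PAv-y'|\le c\sqrt N\big)\le e^{-cN}.
\]
For $\beta_1,\beta_2>0$, the unit vectors within distance $\beta_1$ of a vector with at most $\beta_2N$ nonzero coordinates have a $3\beta_1$-net of size $\binom N{\lfloor\beta_2N\rfloor}(C/\beta_1)^{\beta_2N}$. Choose $\beta_1$ and then $\beta_2$ small. Take a union bound over this net and over a net of bounded size for the multiples $y'$ of $Py$ with $|y'|\le C\sqrt N$. It shows that $\mathcal V$ contains no such unit vector, with probability $1-e^{-cN}$.

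On this event, by \cite[Lemma 3.4]{RV}, every $v\in\mathcal V$ has at least $\beta_3N$ coordinates of modulus between $c|v|/\sqrt N$ and $C|v|/\sqrt N$, for some $\beta_3>0$. With $\beta_0=\min(\beta_3/2,1/10)$ and $c_0$ small, we get
\begin{equation}\label{eq:short}
d(v)\ge c|v|\qquad\text{for all }v\in\mathcal V\text{ with }|v|\le c_0\sqrt N .
\end{equation}

\emph{Long vectors.} Put $R=N^{1/10}$. Suppose that some $v\in\mathcal V$ with $c_0\sqrt N\le|v|\le\exp(N^{1/20})$ has $d(v)\le R$. Take one of least norm, and let $L$ be the power of $2$ with $L\le|v|<2L$. By minimality and \eqref{eq:short}, $d(rv)\ge cR$ for $R/L\le r<1$.

Round $v$ to a point $p\in\Z^{U^c}\times(RN^{-1/2}\Z)^U$ with $|p-v|\le2R$. For a constant $c_1>0$, we then have
\begin{equation}\label{eq:p}
|p|\le3L,\qquad d(rp)\ge cR\quad\text{for }R/L\le r\le c_1 .
\end{equation}
Moreover $|PAp-y'|\le CR\sqrt N$ for one of at most $CL$ deterministic multiples $y'$ of $Py$. There are at most $(CL/\sqrt N)^NN^{|U|/2}$ possible points $p$. We now fix $y'$ and a point $p$ satisfying \eqref{eq:p}, and bound the probability of the last inequality.

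Keep each index of $U^c$ independently with probability $q=N^{-1/10}$, and call $\Lambda$ the resulting set. For a given $r\in[R/L,c_1]$, Chernoff's bound gives $d_\Lambda(rp)^2\ge cqR^2$, except with probability $\exp(-cN^{1/10})$. This allows a union bound over a grid of values of $r$ with mesh $1/L$. Between two points of the grid, $d_\Lambda(rp)$ varies by at most $3$. So there is a deterministic set $\Lambda$ with $|\Lambda|\le2qN$ and
\[
d_\Lambda(rp)^2\ge cq\min(rL,R)^2\qquad\text{for }0\le r\le c_1 .
\]
Here the range $r<R/L$ follows from $d_\Lambda(krp)\le k\,d_\Lambda(rp)$, with an integer $k$ such that $kr\in[R/L,2R/L]$.

For $k\notin\Lambda$, the sums $\Sigma_k=\sum_{j\in\Lambda}A_{kj}p_j$ are independent of each other and of the remaining entries. By \eqref{eq:char}, for every real $a$,
\[
\E e^{-(\Sigma_k-a)^2/2R^2}\le R\int_\R e^{-R^2t^2/2}\prod_{j\in\Lambda}|\varphi(tp_j)|\,dt
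\le\frac{CR}{\sqrt qL}+Ce^{-cN^{1/10}}\le\frac{CN^{3/20}}L .
\]
At least $(1-3q)N$ of these rows are kept by $P$. Markov's inequality gives
\[
\PP\big(|PAp-y'|\le CR\sqrt N\big)\le C^N\big(N^{3/20}/L\big)^{(1-3q)N}.
\]
The sum of this bound over $p$ and $y'$ is at most $C^NL^{3qN+1}N^{-3N/10}$. Since $L^{qN}\le\exp(N^{19/20})$, it is at most $N^{-N/4}$. Summing over $L$ concludes the proof.
\end{proof}

\subsection{One row acts like a smooth diagonal entry}

Put $\varsigma=\exp(-n^{1/30})$. Let $\widetilde X$ be obtained by adding to the diagonal of $X$ independent centered Gaussian variables of standard deviation $\varsigma$. Fix an even Schwartz function $V$ whose Fourier transform $\widehat V$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $V_\tau(w)=\tau V(\tau w)$.

Let $\tau=n^\delta$ with $0<\delta<1/10$. A deterministic diagonal matrix $D$ is called \emph{admissible} if all but at most $\tau^{1/4}$ of its entries have modulus at most $\tau^{1/4}/n$. Given an index $i$, let $M$ be the matrix $\widetilde X+D$ without its $i$-th row and column, and set
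\[
\xi=(W_{ij})_{j\ne i},\qquad Q=\frac1n\,\xi^{\mathsf T}(M-x)^{-1}\xi,\qquad Z=\widetilde X_{ii}-x-Q .
\]
Denote by $\mathcal N_x$ the number of eigenvalues in $(-\infty,x]$. Since $Z+D_{ii}$ is a Schur complement of $\widetilde X+D-x$, we have almost surely
\begin{equation}\label{eq:inertia}
\mathcal N_x(\widetilde X+D)=\mathcal N_x(M)+\mathbf 1_{\{Z+D_{ii}\le0\}} .
\end{equation}

\begin{lemma}\label{lem:row}
Let $F_M$ be the conditional distribution function of $Z$ given $M$. Uniformly in $i$, in admissible $D$ and in $|x|\le2-\kappa$,
\[
\E\,\|F_M-F_M*V_\tau\|_\infty\le e^{-n^c}.
\]
\end{lemma}

\begin{proof}
The norm is always bounded by a constant, so we may discard events of probability $e^{-n^c}$. Put $k=\lceil\tau^{1/2}\rceil$. By \eqref{eq:rigidity}, Weyl's inequality and interlacing, we may assume that $M$ has at least $k$ eigenvalues within $Ck/n$ of $x$. Let $\Pi$ be the projection on the corresponding eigenvectors.

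Wegner's estimate \cite{We} states that, when independent variables with densities bounded by $1/\varsigma$ are added to the diagonal, the mean number of eigenvalues in an interval $I$ is at most $Cn|I|/\varsigma$. So we may also assume that $\|(M-x)^{-1}\|\le\varsigma^{-2}$.

Partition the indices different from $i$ into a bounded number of deterministic blocks of size at most $\beta_0(n-1)$. For a block $U$, let $Y$ be the restriction to $U$ of $\xi-\xi'$, extended by zero, where $\xi'$ is an independent copy of $\xi$. Apply the Cauchy--Schwarz inequality to the expectation over $(\xi_j)_{j\notin U}$, expand the square, and then integrate over these variables first. This gives
\begin{equation}\label{eq:decouple}
\big|\E_\xi e^{itQ}\big|^2\le\E_Y\prod_{j\notin U}|\varphi(v_j)|,\qquad v=\frac{2t}n(M-x)^{-1}Y .
\end{equation}

At least one block satisfies $\sum_{j\in U}\Pi_{jj}\ge ck$. For this block, the Hanson--Wright inequality gives $|\Pi Y|^2\ge ck$ and $|Y|\le n$, except with conditional probability $Ce^{-ck}$. For all $\tau\le|t|\le\varsigma^{-2}$, we then have
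\[
c\tau^{3/4}\le c|t|/\sqrt k\le|v|\le2\varsigma^{-4}.
\]

Now apply Lemma \ref{lem:lattice}, for each block, to $A=\sqrt n(M-x)$ and $y=Y$. We condition on $Y$ and on the diagonal of $A$, which satisfies the assumption of that lemma with probability $1-e^{-cn}$. The conclusion covers all the vectors $\zeta v$ at once, for every $t$ in the above range. With \eqref{eq:char}, it bounds the product in \eqref{eq:decouple} by $\exp(-c\tau^{3/2})$. By Markov's inequality we conclude that, for $M$ outside an event of probability $e^{-n^c}$,
\[
\sup_{\tau\le|t|\le\varsigma^{-2}}\big|\E_\xi e^{itQ}\big|\le e^{-n^c}.
\]
The lemma follows, since Fourier inversion gives
\[
\|F_M-F_M*V_\tau\|_\infty\le\int_{|t|\ge\tau}e^{-\varsigma^2t^2/2}\,\big|\E_\xi e^{itQ}\big|\,\frac{dt}{|t|}.\qedhere
\]
\end{proof}

\subsection{From one row to the whole spectrum}

\begin{proof}[Proof of Theorem \ref{thm:fourier}]
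We keep $\tau=n^\delta$ and treat $|t|\ge n^{1+2\delta}$, which is enough since $\delta$ is arbitrary. Let $\widetilde\lambda_j$ be the $j$-th eigenvalue of $\widetilde X$, and $F$ its distribution function. Choose $\kappa$, depending on $\beta$, such that $|\gamma_j|\le2-3\kappa$. For $|x|\le2-\kappa$, define
\[
\psi(w)=\PP\big(\mathcal N_x(\widetilde X+\operatorname{diag}w)\ge j\big),\qquad w\in\R^n .
\]
Then $\psi(a,\dots,a)=F(x-a)$. Let $K_i$ be the convolution with $V_\tau$ in the variable $w_i$. By \eqref{eq:inertia},
\[
\psi(w)=\E\big[\mathbf 1_{\{\mathcal N_x(M)\ge j\}}+\mathbf 1_{\{\mathcal N_x(M)=j-1\}}F_M(-w_i)\big],
\]
where $M$ does not depend on $w_i$. Lemma \ref{lem:row} thus gives
\begin{equation}\label{eq:Ki}
|(1-K_i)\psi(w)|\le e^{-n^c}\qquad\text{whenever }\operatorname{diag}w\text{ is admissible}.
\end{equation}

Let $J=\lfloor n^{c'}\rfloor$, where $c'>0$ is small compared with $\delta$ and with the exponents $c$ in \eqref{eq:rigidity} and \eqref{eq:Ki}. For $0<a\le1/n$, let $T_i$ be the translation by $a$ in the variable $w_i$. Put $\Delta F(x)=F(x-a)-F(x)$. Raising the identity
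\[
T_1\cdots T_n-1=\sum_{i=1}^nT_1\cdots T_{i-1}(T_i-1)
\]
to the power $J$, we write $\Delta^JF(x)$ as a sum of $n^J$ terms of the form
\[
(T_{i_1}-1)\cdots(T_{i_J}-1)\psi(w).
\]
They only involve values of $\psi$ on the cube $[0,Ja]^n$.

Fix one term, and let $K$ be the product of the $K_i$ over the distinct indices among $i_1,\dots,i_J$. We expand $1-K$ as a telescoping sum in the same way. Each convolution has norm $\|V\|_1$ and moves only one coordinate, so all the points involved are admissible. By \eqref{eq:Ki}, replacing $\psi$ by $K\psi$ changes the term by at most $C^Je^{-n^c}$.

After this replacement the differences act on the kernels. Bernstein's inequality gives $\|V_\tau^{(m)}\|_1\le(2\tau)^m\|V\|_1$, so the term is at most $(C\tau a)^J$. Altogether,
\[
|\Delta^JF(x)|\le(Cn\tau a)^J+(Cn)^Je^{-n^c}\qquad\text{for }|x|\le2-\kappa .
\]
The integral of $|\Delta^JF|$ over $|x|>2-\kappa$ is at most $2^{J+1}\E(|\widetilde\lambda_j|-2+2\kappa)_+$, which is at most $2^Je^{-n^c}$ by \eqref{eq:rigidity}. Finally,
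\[
\int_\R e^{itx}\Delta^JF(x)\,dx=(e^{ita}-1)^J\,\frac it\,\E e^{it\widetilde\lambda_j}.
\]
Taking $a=\pi/|t|$ yields $|\E e^{it\widetilde\lambda_j}|\le|t|e^{-J}$ for $|t|\ge n^{1+2\delta}$. Since $\E|\widetilde\lambda_j-\lambda_j|\le n\varsigma$, the theorem follows.
\end{proof}

We deduce that $\E\mu_n$ is very close to a measure with a density, and that this density can be read from the resolvent slightly below the scale $1/n$. Set $g(z)=\E\langle G(z)\rangle$.

\begin{lemma}\label{lem:density}
For every $\kappa,\delta>0$ there is a function $\rho_n$ such that $\E\mu_n(I)=\int_I\rho_n+O(e^{-n^c})$ for all intervals $I\subset[-2+\kappa,2-\kappa]$. Moreover, if $\eta=n^{-1-\delta}$ and $J'$ is a large enough fixed integer, then
\[
\rho_n(x)=-\frac1\pi\Im\Ex^{J'}_\eta\big[g(x+i\,\cdot)\big]+O(n^{-2})\qquad\text{for }|x|\le2-\kappa .
\]
\end{lemma}

\begin{proof}
Choose $\beta$ so small that, except with probability $e^{-n^c}$, the eigenvalues with index outside $[\beta n,(1-\beta)n]$ have modulus at least $2-\kappa/2$. Let $\mu'$ be $1/n$ times the sum of the laws of the other eigenvalues. Put $T=n^{1+\delta/2}$ and $\rho_n=\mu'*V_T$, so that $|\rho_n|\le CT$.

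By Theorem \ref{thm:fourier}, $|\widehat{\mu'}(t)|\le e^{-n^c}$ for $T\le|t|\le T'$, where $T'=e^{n^c}$. Esseen's smoothing inequality bounds the uniform distance between the distribution functions of $\mu'$ and $\rho_n$ by
\[
C\int_{T\le|t|\le T'}|\widehat{\mu'}(t)|\frac{dt}{|t|}+C\frac T{T'} .
\]
This proves the first claim.

The contribution of $\mu'$ to $-\frac1\pi\Im\Ex^{J'}_\eta[g(x+i\,\cdot)]$ has Fourier transform $\widehat{\mu'}(t)\big(1-(1-e^{-\eta|t|})^{J'}\big)$. It therefore differs from $\rho_n(x)$ by at most
\[
T(\eta T)^{J'}+\int_{|t|\ge T}|\widehat{\mu'}(t)|\big(\mathbf 1_{\{|t|\le2T\}}+J'e^{-\eta|t|}\big)dt=O(n^{-2}).
\]
The contribution of $\E\mu_n-\mu'$ is $O(\eta^{J'}+\eta^{-1}e^{-n^c})$ by \eqref{eq:extra}. Indeed, when $|x-\lambda|\ge\kappa/2$, the function $y\mapsto\Im(x+iy-\lambda)^{-1}$ vanishes at $0$ and has bounded derivatives.
\end{proof}

\subsection{Adding a Gaussian component}

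Let $\Gamma_n$ be an independent $n\times n$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. For $0\le\theta\le1/2$, set
\[
X_\theta=\sqrt{1-\theta}\,X+\sqrt{\theta/n}\,\Gamma_n,\qquad g_\theta(z)=\E\langle(z-X_\theta)^{-1}\rangle .
\]

\begin{lemma}\label{lem:flow}
For every $J\ge1$ there is $C_J$ such that, for each $\delta\in(0,1/10)$,
\[
|\partial_\theta^Jg_\theta(x+i\eta)|\le n^{C_J\delta}\qquad\text{for }|x|\le2,\quad n^{-1-\delta}\le\eta\le1,\quad 0\le\theta\le1/2 .
\]
\end{lemma}

\begin{proof}
In this proof $W$ stands for $\sqrt nX_\theta$, and $\Phi(W)=\langle G\rangle$ with $G=(z-W/\sqrt n)^{-1}$. The Ward identity gives $|(G^2)_{ab}|\le\eta^{-1}\max_a|G_{aa}|$. Hence $\eta\max_{a,b}|G_{ab}|$ is nondecreasing in $\eta$, and \eqref{eq:local} gives $G_{ab}\prec n^\delta$. For a fixed nonzero multi-index $\mathbf k=(k_e)$, indexed by the entries $e=\{a,b\}$, it follows that
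\begin{equation}\label{eq:deriv}
\partial^{\mathbf k}\Phi\prec n^{-|\mathbf k|/2+(|\mathbf k|+1)\delta}.
\end{equation}
This remains true if the signs of a deterministic set of entries are reversed. By a resolvent expansion, it also holds uniformly when a bounded number of entries are multiplied by numbers in $[0,1]$. The derivatives are deterministically bounded by a power of $n$, so \eqref{eq:deriv} can be used inside expectations.

Up to a smooth change of time, the entries follow independent Ornstein--Uhlenbeck processes. Call $\mathcal L_e$ their generators. It is enough to bound, for each $J$,
\[
\sum_{e_1,\dots,e_J}\E\,\mathcal L_{e_1}\cdots\mathcal L_{e_J}\Phi(W).
\]
Fix $e_1,\dots,e_J$. Let $U$ be the set of their endpoints, and let $W^U$ be the matrix $W$ with its $U\times U$ block set to zero. Expand $\Phi$ in the entries of this block around $W^U$, with a remainder of order $4J$. By \eqref{eq:deriv}, the remainder contributes $O(n^{-2J+C_J\delta})$, and there are at most $n^{2J}$ tuples. The other terms are bounded multiples of $\E\,\partial^{\mathbf k}\Phi(W^U)$.

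The means and the off-diagonal variances do not depend on $\theta$. So such a term vanishes unless $k_{e_l}\ge3$ for each off-diagonal $e_l$ and $k_{e_l}\ge2$ for each diagonal $e_l$. Viewing $\mathbf k$ as a multigraph on $U$, with loops counted twice in the degrees, we find that all degrees are at least $3$.

Let $U'$ be the set of vertices of odd degree. We claim that
\begin{equation}\label{eq:odd}
|\E\,\partial^{\mathbf k}\Phi(W^U)|\le n^{-|\mathbf k|/2-|U'|/2+C_J\delta}.
\end{equation}
This is a version of the gain from unmatched indices used in \cite{SX}. For $a\in U'$, let $\pi_a$ be the law of $(W_{ab})_{b\notin U}$ and $\pi_a^-$ the law of its opposite. Since $\Phi$ is invariant under conjugation by diagonal sign matrices, $\partial^{\mathbf k}\Phi(W^U)$ is an odd function of this vector. Its expectation is therefore unchanged if every $\pi_a$ is replaced by $\frac12(\pi_a-\pi_a^-)$.

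Reverse the entries one at a time. This writes $\pi_a-\pi_a^-$ as a sum of at most $n$ product measures, in each of which one factor annihilates the polynomials of degree at most $2$. We obtain at most $n^{|U'|}$ terms. In each of them, Taylor's formula produces $3|U'|$ more derivatives, and \eqref{eq:deriv} gives \eqref{eq:odd}.

A multigraph of a given shape can be placed in at most $n^{|U|}$ ways. The resulting exponent of $n$, apart from $C_J\delta$, is
\[
|U|-\frac{|\mathbf k|}2-\frac{|U'|}2=\sum_{a\in U}\Big(1-\frac{\deg a}4-\frac12\mathbf 1_{\{\deg a\text{ odd}\}}\Big)\le0 .\qedhere
\]
\end{proof}

\subsection{Matrices with a Gaussian component}

The next lemma connects the values of $g_\theta$ below the scale $1/n$ to its values far above that scale.

\begin{lemma}\label{lem:saddle}
Fix $\eps\in(0,1/10)$ and $J\ge1$. Let $n^{-\eps}\le\theta\le Jn^{-\eps}$ and $|x|\le2-\kappa$. There is a holomorphic function $\mathcal A$ on the disc $|z-x|<c\theta$, bounded by $C$, such that
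\[
g_\theta(x+i\eta)=\mathcal A(x+i\eta)+O\big((n\theta)^{-2}\big)\qquad\text{for }\eta\in[n^{-2},n^{-1}]\cup[n^{-1/2},c\theta).
\]
\end{lemma}

\begin{proof}
We condition on $X$ and assume that \eqref{eq:rigidity} holds with $\delta=1/10$. It suffices to prove the statement for the conditional expectation and to average, since the complementary event contributes $O(n^2e^{-n^c})$. Put $\sigma=\theta/n$ and $B=\sqrt{1-\theta}X$. Let $b_1,\dots,b_n$ be the eigenvalues of $B$, and $m(w)=\frac1n\sum_k(w-b_k)^{-1}$.

\emph{An exact formula.} For $\Im z>0$,
\[
\frac1{\det(z-X_\theta)}=(2\pi i)^{-n}\int_{\R^{n\times2}}\exp\Big(\frac i2\tr\phi^{\mathsf T}(z-X_\theta)\phi\Big)d\phi .
\]
Multiply by $\det(z'-X_\theta)$ and average over $\Gamma_n$. Completing the square shifts $X_\theta$ by $-i\sigma\phi\phi^{\mathsf T}$ in this determinant, and produces the factor
\[
\exp\Big(-\frac\sigma4\tr(\phi^{\mathsf T}\phi)^2\Big)=\E\exp\Big(\frac i2\sqrt\sigma\tr\Gamma_2\phi^{\mathsf T}\phi\Big).
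\]
In the expansion of a determinant, the entries of $\Gamma_n$ can only be paired within transpositions. Hence $\E\det(A-\sqrt\sigma\Gamma_n)=\E\det(A+i\sqrt\sigma\chi)$ for every matrix $A$, where $\chi$ is a standard Gaussian scalar.

Put $p=z'+i\sqrt\sigma\chi$, and let $r_1,r_2$ be the eigenvalues of the $2\times2$ matrix $R=z+\sqrt\sigma\Gamma_2$. The integral in $\phi$ is now Gaussian, with integrand
\[
\det(p-B+i\sigma\phi\phi^{\mathsf T})=\det(p-B)\det\big(1+i\sigma\phi^{\mathsf T}(p-B)^{-1}\phi\big).
\]
In eigenbases of $B$ and $R$, the coordinates $\phi_{kl}$ decouple and have second moments $i/(r_l-b_k)$. Expanding the $2\times2$ determinant, we get
\[
\E\frac{\det(z'-X_\theta)}{\det(z-X_\theta)}=\E\bigg[\Omega\prod_k\frac{p-b_k}{\sqrt{r_1-b_k}\sqrt{r_2-b_k}}\bigg],
\]
where, with $u_{lk}=(r_l-b_k)^{-1}(p-b_k)^{-1}$,
\[
\Omega=\Big(1-\sigma\sum_ku_{1k}\Big)\Big(1-\sigma\sum_ku_{2k}\Big)-\sigma^2\sum_ku_{1k}u_{2k}.
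\]
Differentiating in $z'$ at $z'=z$ gives
\begin{equation}\label{eq:exact}
\E\langle(z-X_\theta)^{-1}\rangle=\frac{c_*}{\sigma^2}\iint\frac{z-p}\theta\,\Omega\;e^{n\left(S(p)-\frac12S(r_1)-\frac12S(r_2)\right)}\,dR\,dp .
\end{equation}
Here $c_*$ is a numerical constant and
\[
S(w)=\frac{(w-z)^2}{2\theta}+\frac1n\sum_k\log(w-b_k).
\]

\emph{Contours.} By \eqref{eq:rigidity}, for each fixed $c_1>0$ we have $|m'(w)|\le C\theta^{-1/2}$ on the half-plane $\Im w\ge c_1\theta$. If in addition $|w-x|\le C\theta$, then $m(w)=\HH(x+i0)+o(1)$.

Let $w_0=x-\theta\HH(x+i0)$. For $|z-x|<c\theta$, the map $w\mapsto z-\theta m(w)$ is a contraction of the disc with center $w_0$ and radius $\frac12\Im w_0$. Its fixed point $\omega=\omega(z)$ is holomorphic in $z$. It satisfies $S'(\omega)=0$, and $v=\Im\omega$ is of order $\theta$.

Let now $z=x+i\eta$. We move the contours in \eqref{eq:exact} so that $R-\omega$ is real symmetric and $p-\omega$ is imaginary. Since $\Re S''\ge1/(2\theta)$ on $\Im w\ge v/2$,
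\[
\Re S(\omega+y)\ge\Re S(\omega)+\frac{y^2}{4\theta}\qquad(y\in\R).
\]
For the same reason, $f(y)=\Re S(\Re\omega+iy)$ satisfies $f''\le-1/(2\theta)$ for $y\ge v/2$. Also
\[
\frac{f'(y)}y=\frac\eta{\theta y}-\frac1\theta+\frac1n\sum_k\frac1{(\Re\omega-b_k)^2+y^2}
\]
decreases on $(0,\infty)$ and vanishes at $v$, so $f$ increases on $(0,v)$. Consequently, for $y\ge0$,
\[
f(y)\le f(v)-\frac{(y-v)^2}{16\theta},\qquad f(-y)=f(y)-\frac{2y\eta}\theta .
\]
The poles of $\Omega$ at $p=b_k$ are cancelled by $\prod_k(p-b_k)$. They cost at most a power of $n$ in these bounds, because each $|p-b_k|$ increases when $|\Im p|$ is raised to $1/n$.

Up to an error smaller than any power of $n$, we may thus restrict \eqref{eq:exact} to neighborhoods of radius $\sqrt\sigma\log n$ of the points $(R,p)=(\omega,\omega)$ and $(R,p)=(\omega,\bar\omega)$. The second one is also negligible if $\eta\ge n^{-1/2}$. Measure the deviations from these points in units of $\theta$. The amplitude then has bounded derivatives, and the phase is, up to a constant, $n\theta$ times a function with bounded derivatives. So Laplace's method applies with the large parameter $n\theta$.

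\emph{The first saddle point.} The phase vanishes at $(\omega,\omega)$, and the Gaussian integral produces the factor $(\theta S''(\omega))^{-2}$. Terms of odd degree integrate to zero. The contribution is therefore
\[
\mathcal A_0+(n\theta)^{-1}\mathcal A_1+O\big((n\theta)^{-2}\big),
\]
where $\mathcal A_0$ and $\mathcal A_1$ are fixed polynomials in $(1+\theta m'(\omega))^{-1}$ and in the quantities $\theta^lm^{(l)}(\omega)$, $l\ge0$. These are bounded holomorphic functions of $z$ on the whole disc. We take $\mathcal A=\mathcal A_0+(n\theta)^{-1}\mathcal A_1$.

\emph{The second saddle point.} It remains to show that $(\omega,\bar\omega)$ contributes $O((n\theta)^{-2})$ when $\eta\le1/n$. Write
\[
S(p)=\overline{S(\bar p)}-2i\eta(p-x)/\theta .
\]
The first term has a critical point at $\bar\omega$, where its real part is $\Re S(\omega)$. The second one gives a factor with bounded rescaled derivatives, which we put in the amplitude.

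Let $a=S''(\omega)$, $R'=R-\omega$ and $p'=p-\bar\omega$. Partial fractions give
\[
1-\sigma\sum_ku_{lk}=\theta\,\frac{S'(r_l)-S'(p)}{r_l-p},\qquad
\frac1n\sum_k\frac1{|\omega-b_k|^4}=-\frac{a+\bar a+O(\eta\theta^{-2})}{(\omega-\bar\omega)^2}.
\]
In the second identity we used $\frac1n\sum_k(\omega-b_k)^{-2}=\theta^{-1}-a$ and $\frac1n\sum_k|\omega-b_k|^{-2}=(v-\eta)/(\theta v)$.

Give weight $1$ to $R'/\theta$ and $p'/\theta$, and weight $2$ to $(n\theta)^{-1}$ and $\eta/\theta$. A term of weight $l$ contributes $O((n\theta)^{-l/2})$. The two identities show that
\[
\Omega=\frac{\theta^2}{(\omega-\bar\omega)^2}\Big(\det(aR'-\bar ap')+\frac{a+\bar a}n\Big)+\text{terms of weight at least }3 .
\]
For the normalized Gaussian weight $\exp(-\frac{na}4\tr R'^2+\frac{n\bar a}2p'^2)$, the mean of $\det R'$ is $-1/(na)$ and the mean of $p'^2$ is $-1/(n\bar a)$. So the bracket has mean zero. All terms of weight $3$, including those coming from the phase and from the rest of the amplitude, are odd in $(R',p')$ and have mean zero too. The remainder is $O((n\theta)^{-2})$.
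\end{proof}

\subsection{Identification of the density}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eps\in(0,1/10)$, and put $J=\lceil3/\eps\rceil$ and $h=n^{-2\eps}$. Choose $\delta<1/10$ with $C_J\delta\le1$. Then take $\eta=n^{-1-\delta}$ and $J'\ge3$ as in Lemma \ref{lem:density}. Let $|x|\le2-\kappa$.

For $\theta=ln^{-\eps}$ with $1\le l\le J$, apply Lemma \ref{lem:saddle}. By \eqref{eq:extra} and Cauchy's estimates, both extrapolations below are within $O(n^{-2+2\eps})$ of $\mathcal A(x)$. Thus
\[
\Ex^{J'}_\eta\big[g_\theta(x+i\,\cdot)\big]=\Ex^J_h\big[g_\theta(x+i\,\cdot)\big]+O(n^{-2+2\eps}).
\]
Now apply $\Ex^J_{n^{-\eps}}$ in the variable $\theta$. By Lemma \ref{lem:flow}, this replaces $g_\theta$ by $g_0=g$ on both sides, with an error $O(n^{-\eps J+C_J\delta})=O(n^{-2})$. Lemma \ref{lem:density} then gives
\begin{equation}\label{eq:meso}
\rho_n(x)=-\frac1\pi\Im\Ex^J_h\big[g(x+i\,\cdot)\big]+O(n^{-2+2\eps}).
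\end{equation}

We are left with $g(z)$ at the points $z=x+ilh$, $1\le l\le J$, where the method of \cite{KKP} applies. Below, $O^*$ allows an additional factor $n^{C\eps}$ with $C$ numerical. We start from $zg-1=\frac1n\sum_{a,b}\E X_{ab}G_{ab}$ and use, for each entry $Y=X_{ab}$, the cumulant expansion
\[
\E\,Yf(Y)=\sum_{k=1}^4\frac{\kappa_{k+1}(Y)}{k!}\,\E f^{(k)}(Y)+O\big(\E Y^6\,\|f^{(5)}\|_\infty\big).
\]
Since $\|G\|\le1/h$, the remainders add up to $O^*(n^{-2})$, as do the diagonal terms with $k\ge3$. By \eqref{eq:local} and Cauchy's formula,
\[
\frac1n\sum_aG_{aa}^2=\HH^2+O^*(n^{-1}),\qquad \langle G^2\rangle=-\HH'+O^*(n^{-1}),
\]
outside an event of negligible probability. The other terms are as follows.
\begin{itemize}
\item The terms with $k=1$ give
\[
\E\Big[\langle G\rangle^2+\frac1n\langle G^2\rangle+\frac{s^2-2}{n^2}\sum_aG_{aa}^2\Big]=2\HH g-\HH^2+\frac{-\HH'+(s^2-2)\HH^2}n+O^*(n^{-2}).
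\]
\item The terms with $k=2$ vanish if the third moments do. In general they are $O^*(n^{-3/2})$. Indeed, for $a\neq b$ the second derivative of $G_{ab}$ is $6G_{aa}G_{ab}G_{bb}+2G_{ab}^3$, and $|\sum_{a,b}G_{aa}G_{ab}G_{bb}|\le n\|G\|^3$.
\item For $a\ne b$, the third derivative of $G_{ab}$ is $6G_{aa}^2G_{bb}^2$ plus terms divisible by $G_{ab}^2$. So $k=3$ gives $(\alpha-3)\HH^4/n+O^*(n^{-2})$.
\item For $a\ne b$, the fourth derivative is divisible by $G_{ab}$. So $k=4$ gives $O^*(n^{-2})$.
\end{itemize}
We have $z\HH-1=\HH^2$, $z-2\HH=\sqrt{z^2-4}$ and $-\HH'=\HH/\sqrt{z^2-4}$. Therefore
\[
g=\HH+\frac1n\widetilde\HH+O^*(n^{-3/2}),\qquad
\widetilde\HH=\frac\HH{z^2-4}+\frac{(s^2-2)\HH^2+(\alpha-3)\HH^4}{\sqrt{z^2-4}},
\]
and the error is $O^*(n^{-2})$ when the third moments vanish. The function $\widetilde\HH$ is the one found in \cite{EM}.

Both $\HH$ and $\widetilde\HH$ extend holomorphically across $(-2,2)$ from above. For $x=2\cos\vartheta$ with $0<\vartheta<\pi$, the boundary values are $\HH=e^{-i\vartheta}$ and $\sqrt{z^2-4}=2i\sin\vartheta$. This gives $-\frac1\pi\Im\HH=\rho_{\rm sc}$ and $-\frac1\pi\Im\widetilde\HH=\nu$. By \eqref{eq:meso} and \eqref{eq:extra},
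\[
\rho_n(x)=\rho_{\rm sc}(x)+\frac{\nu(x)}n+O^*(n^{-3/2}),
\]
again with $O^*(n^{-2})$ when the third moments vanish. Since $\eps$ is arbitrary, Lemma \ref{lem:density} concludes the proof.
\end{proof}

\subsection{The distance from a point to the spectrum}

\begin{proof}[Proof of the corollary]
Put $\ell=u/n$, and let $N$ be the number of eigenvalues of $X$ in $[x-\ell,x+\ell]$. We have
\[
0\le\E N-\PP(N\ge1)\le\E N(N-1),
\]
and $\E N$ is given by Theorem \ref{thm:main}. It remains to bound $\E N(N-1)$, for which we adapt the argument of \cite{CGK}. By monotonicity we may assume that $u\ge\sqrt\varsigma$. Then, except with probability $e^{-n}$, $N$ is at most the number $\widetilde N$ of eigenvalues of $\widetilde X$ in $I=(x-2\ell,x+2\ell]$.

Lower the diagonal entries of $\widetilde X$ by $4\ell$ one after the other, and apply \eqref{eq:inertia} at the energy $x-2\ell$ at each step. This gives
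\[
\widetilde N=\sum_{i=1}^n\mathbf 1_{\{0<Z_i\le4\ell\}},
\]
where $Z_i$ is the variable $Z$ for the index $i$ and for an admissible matrix $D$. Let $M_i$ be the corresponding matrix $M$. The derivative of $F_{M_i}*V_\tau$ is bounded by $C\tau$, so
\[
\PP(0<Z_i\le4\ell\mid M_i)\le C\tau\ell+2\|F_{M_i}-F_{M_i}*V_\tau\|_\infty .
\]

Let $N_i$ be the number of eigenvalues in $I$ of $\widetilde X$ without its $i$-th row and column. It is a function of $M_i$, and $\widetilde N-1\le N_i$ by interlacing. Theorem \ref{thm:main} in size $n-1$ gives $\E N_i\le Cu+e^{-n^c}$. With Lemma \ref{lem:row}, we obtain
\[
\E\widetilde N(\widetilde N-1)\le\sum_{i=1}^n\E\big[N_i\mathbf 1_{\{0<Z_i\le4\ell\}}\big]\le C\tau u^2+e^{-n^c}.
\]
Taking $\tau\le n^\eps$ proves the corollary.
\end{proof}

\end{document}
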